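# An Elementary Proof of Kimura's Existence Theorem for Cone Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kimura proved that a continuous vector-valued function, differentiable and cone invex in its first variable, has a weak cone saddle-point on the product of a closed convex set and a compact set, under five further conditions on the linearized function. His proof rests on the Fan-KKM lemma. We prove the same theorem using only separation by a linear functional, compactness, and the connectedness of a line segment. Section 1 reviews earlier work, and Section 2 fixes the notation. Section 3 gives the proof, and shows that the intermediate problem solved in the original argument contains Brouwer's fixed point problem.

2020 Mathematics Subject Classification: Primary: 90C29; Secondary: 49J35, 49J40.
Keywords: Weak cone saddle-points, cone invexity, cone quasiconvexity, scalarization, connectedness.

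## 1 Introduction

Cone saddle-points have been obtained from fixed point theorems or scalar minimax theorems [13, 14], and from the Fan-KKM lemma [2, 7, 10]; the two approaches are compared in [9]. Kazmi and Khan [7] passed through a vector variational inequality, and Kimura [8, Theorem 3.3] carried their method over to cone invex functions on normed spaces. His proof takes efficient points from a theorem of Luc [12], solves a variational-like inequality by the Fan-KKM lemma [4], and converts the solution into a saddle-point.

In this paper we prove Kimura's theorem, with unchanged assumptions, without any of these three steps. We minimize the maximum of a linear scalarization and then make finitely many moves along line segments. Each move leaves one member of a finite closed cover, and no later move can return to it. The argument also shows that the saddle-point can be chosen to attain the scalarized minimax value.

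Linear scalarization is a standard tool in this subject. The use of connectedness in place of fixed point theorems goes back, for scalar minimax theorems, to Wu [15] and Joó [6]; see also Komiya [11] and Frenk and Kassay [5]. Their theorems need a concavity or connectedness assumption in the maximizing variable, and no such assumption is made here. We know of no earlier proof of Kimura's theorem that avoids the KKM lemma.

## 2 Preliminary and terminology

Throughout, $X$, $Y$ and $Z\neq\{0\}$ are real normed spaces, $K\subset X$ is nonempty, closed and convex, and $E\subset Y$ is nonempty and compact. The cone $C\subset Z$ is convex and pointed, with $0\in C$ and $\operatorname{int}C\ne\emptyset$. It need not be closed. We write

$$a\le b \iff b-a\in C,\qquad a<b\iff b-a\in\operatorname{int}C .$$

Since $\operatorname{cl}C+\operatorname{int}C\subset\operatorname{int}C$, the relations $a<b\le c$ imply $a<c$, and so do $a\le b<c$. Pointedness gives $0\notin\operatorname{int}C$. Open and closed subsets of $K$ and of $K\times E$ are meant in the relative topology.

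Let $F:X\times Y\to Z$ be continuous on $K\times E$, and put

$$T(x):=\{y\in E: \text{no } v\in E \text{ satisfies } F(x,y)<F(x,v)\}.$$

**Definition 2.1.** A pair $(x,y)\in K\times E$ is a *weak $C$-saddle-point* of $F$ if $y\in T(x)$ and no $u\in K$ satisfies $F(u,y)<F(x,y)$.

These pairs are the solutions of problem (P) in [8].

**Definition 2.2.** A map $\varphi:K\to Z$ is *$C$-quasiconvex* if $\varphi(w)\le z$ and $\varphi(u)\le z$ imply $\varphi(x)\le z$ for every $x$ in the segment $[w,u]$.

**Definition 2.3.** ([3].) Suppose that $F$ has a Fréchet derivative $F'(x,y)$ in its first variable at each point of $K\times E$. Given $\eta:K\times K\to X$, put

$$h(x,y,u):=F'(x,y)\,\eta(u,x).$$

We call $F$ *$C$-invex in its first variable* with respect to $\eta$ if

$$h(x,y,u)\le F(u,y)-F(x,y)\quad\text{for all } x,u\in K,\ y\in E. \tag{1}$$

Separating $0$ from the open convex set $\operatorname{int}C$, we obtain a continuous linear functional $\ell$ that is positive on $\operatorname{int}C$, and hence nonnegative on $C$. Fix any such $\ell$, and define

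$$g(x):=\max_{y\in E}\ell F(x,y),\qquad M(x):=\{y\in E:\ell F(x,y)=g(x)\}\qquad(x\in K).$$

Then $\emptyset\ne M(x)\subset T(x)$, because $a<b$ implies $\ell a<\ell b$.

Let $\pi:K\times E\to K$ be the projection. It maps closed sets to closed sets, since every sequence in $E$ has a subsequence converging in $E$. In particular $\{g\ge t\}=\pi(\{\ell F\ge t\})$ is closed for each real $t$. The set $\{g\le t\}$ is an intersection of closed sets, so $g$ is continuous. Therefore

$$\Gamma:=\{(x,y)\in K\times E:y\in M(x)\}$$

is closed.

## 3 Existence result of cone saddle-points

We begin with a property of $C$-quasiconvex maps on a segment.

**Lemma 3.1.** *Let $\varphi:K\to Z$ be $C$-quasiconvex, let $w,u\in K$, and let $x\in[w,u]$. If $\varphi(x)=0$ and $\varphi(u)<0$, then $0\le\varphi(w)$.*

*Proof.* Put $z_k:=\varphi(w)-k\varphi(u)$ for $k=0,1,2,\dots$. Since $-\varphi(u)\in\operatorname{int}C$, we have $\varphi(w)\le z_k$ for all $k$, and $0\le z_k$ for large $k$. The relation $0\le z_{k+1}$ is the same as $\varphi(u)\le z_k$, so by quasiconvexity it implies $0=\varphi(x)\le z_k$. Descending induction gives $0\le z_0=\varphi(w)$. □

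**Remark 1.** For a closed cone in a Banach space, Lemma 3.1 also follows from the scalar characterization of $C$-quasiconvexity in [1]. We do not use that result.

The existence statement below is [8, Theorem 3.3], with its conditions numbered as there. The last assertion is an addition.

**Theorem 3.2.** *Let $K$, $E$, $C$ and $F$ be as in Section 2, with $F$ Fréchet differentiable and $C$-invex in its first variable with respect to $\eta$. Assume the following.*

(i) *$h(x,y,\cdot)$ is $C$-quasiconvex on $K$ for all $x\in K$ and $y\in E$.*

(ii) *$h(\cdot,\cdot,u)$ is continuous on $K\times E$ for all $u\in K$.*

(iii) *$\eta(x,x)=0$ for all $x\in K$.*

(iv) *For all $x,u\in K$, the relation $h(x,y,u)<0$ holds either for every $y\in T(x)$ or for none.*

(v) *There are a compact set $B\subset X$ and a point $\hat x\in B\cap K$ such that $h(x,y,\hat x)<0$ whenever $x\in K\setminus B$ and $y\in T(x)$.*

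*Then $F$ has a weak $C$-saddle-point $(x^*,y^*)$ on $K\times E$. It can be chosen so that $\ell F(x^*,y^*)=g(x^*)=\min_K g$.*

*Proof.* Call $u\in K$ a *descent point* for a set $A\subset K$ if $h(x,y,u)<0$ for all $x\in A$ and $y\in M(x)$. By (v), $\hat x$ is a descent point for every subset of $K$ that misses $B$. We prove three claims in turn.

**(a)** *If a closed set $A\subset K$ has a descent point $u$, then for each $w\in K$ there is $x\in K\setminus A$ such that*

$$F(x,y)\le F(w,y)\quad\text{for all } y\in M(x). \tag{2}$$

If $w\notin A$, take $x=w$. Suppose that $w\in A$. The set

$$G:=\pi\big(\{(x,y)\in\Gamma:h(x,y,u)\not<0\}\big)$$

is closed by (ii), contains $u$ by (iii), and is disjoint from $A$. The connected segment $[w,u]$ meets both $A$ and $G$, so it contains a point $x$ lying in neither. For $y\in M(x)$ we then have $h(x,y,u)<0$ and $h(x,y,x)=0$. Lemma 3.1, applied to $h(x,y,\cdot)$, and (1) give

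$$0\le h(x,y,w)\le F(w,y)-F(x,y).$$

This proves (a). Applying $\ell$ to (2), we also obtain

$$g(x)=\ell F(x,y)\le\ell F(w,y)\le g(w)\quad\text{for all } y\in M(x). \tag{3}$$

**(b)** *The function $g$ attains its minimum on $K$.*

Let $x_0$ minimize $g$ on the nonempty compact set $B\cap K$. If $g(w)<g(x_0)$ for some $w\in K$, then the closed set $A:=\{g\le g(w)\}$ misses $B$. By (a) and (3), there is $x\in K\setminus A$ with $g(x)\le g(w)$, which is absurd. So $x_0$ minimizes $g$ on $K$.

**(c)** *The closed set $S:=\{(x,y)\in\Gamma:g(x)=g(x_0)\}$ contains a weak $C$-saddle-point.*

Suppose not. Each $(x,y)\in S$ has $y\in T(x)$, so there is $u\in K$ with $F(u,y)<F(x,y)$. Taking $c:=\frac12(F(x,y)-F(u,y))$, we get $0<c$ and $F(u,y)+c<F(x,y)$. Hence the compact set $S\cap(B\times E)$ is covered by finitely many open sets

$$V_i:=\{(x,y)\in K\times E:F(u_i,y)+c_i<F(x,y)\},\qquad i=1,\dots,n,$$

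where $u_i\in K$ and $0<c_i$. Define the closed sets

$$A_i:=\pi\big(\{(x,y)\in S:F(x,y)-F(u_i,y)-c_i\in\operatorname{cl}C\}\big),\qquad i=1,\dots,n,$$

$$A_{n+1}:=\pi\big(S\setminus(V_1\cup\dots\cup V_n)\big).$$

Each of them has a descent point. For $A_{n+1}$ this holds because it misses $B$. If $i\le n$ and $x\in A_i$, then by (1) some $y\in M(x)$ satisfies

$$h(x,y,u_i)\le F(u_i,y)-F(x,y)<0 .$$

By (iv), $h(x,y,u_i)<0$ for every $y\in M(x)$, so $u_i$ is a descent point for $A_i$.

For $i=1,\dots,n+1$ in turn, apply (a) to $A_i$ and $w=x_{i-1}$, and call the resulting point $x_i$. Thus $x_i\notin A_i$. Since $x_0$ minimizes $g$, induction shows that equality holds in (3) at each move. So every $x_i$ minimizes $g$, and $M(x_i)\subset M(x_{i-1})$.

Choose $y\in M(x_{n+1})$. Then $(x_i,y)\in S$ for every $i$, and (2) gives

$$F(x_{n+1},y)\le F(x_n,y)\le\dots\le F(x_1,y).$$

As $x_{n+1}\notin A_{n+1}$, the pair $(x_{n+1},y)$ lies in $V_i$ for some $i\le n$. Consequently

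$$F(u_i,y)+c_i<F(x_{n+1},y)\le F(x_i,y).$$

This puts $x_i$ in $A_i$, a contradiction. Claim (c) follows, and with it the theorem. □

**Remark 2.** The set $G$ in (a) is the set $G(u)$ of [8], with $T$ replaced by $M$. There all the sets $G(u)$ are shown to have a common point. Here we need only that one of them is closed at a time.

**Remark 3.** The proof in [8] first solves the variational-like inequality

$$\text{(Q)}\qquad\text{find } x\in K \text{ and } y\in T(x) \text{ such that } h(x,y,u)\not<0 \text{ for all } u\in K.$$

Solvability of (Q) is not part of the statement of [8, Theorem 3.3], and our argument does not give it. The next proposition shows that any proof which first solves (Q) also proves Brouwer's theorem. Bypassing (Q) is what allows the argument above to be elementary.

**Proposition 3.3.** *Let $D\subset\mathbb R^d$ be nonempty, compact and convex, and let $f:D\to D$ be continuous. There are data satisfying all the assumptions of Theorem 3.2 for which the solutions of* (Q) *correspond exactly to the fixed points of $f$.*

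*Proof.* Take $X=\mathbb R^d\times\mathbb R$, $Y=Z=\mathbb R$, $C=[0,\infty)$, $K=D\times\{0\}$, $E=\{0\}$ and $F((p,s),y)=s$. For $x=(p,0)$ and $u=(q,0)$ in $K$, put

$$\eta(u,x):=\big(0,\ \min\{0,\langle p-f(p),q-p\rangle\}\big).$$

Then $h(x,0,u)=\min\{0,\langle p-f(p),q-p\rangle\}$. This function is nonpositive, while $F$ vanishes on $K\times E$, so (1) holds. It is continuous and is quasiconvex in $q$, and $\eta(x,x)=0$, which gives (i)–(iii). Condition (iv) holds because $E$ is a singleton, and (v) holds with $B=K$.

If $(x,0)$ solves (Q), the choice $q=f(p)$ gives $-\|p-f(p)\|^2\ge0$, so $p=f(p)$. Conversely, if $p=f(p)$, then $h(x,0,\cdot)=0$ and $(x,0)$ solves (Q). □
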